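# Downgrading the 1-center of a tree by two scans

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the downgrading 1-center problem, the vertex weights of a network with positive edge lengths are raised, subject to individual bounds and a linear budget, so that the optimal vertex 1-center value becomes as large as possible. Gassner proved that on trees the problem can be solved with $\mathcal{O}(n^2)$ arithmetic operations. Her proof rests on a prune-and-search procedure for envelopes of piecewise linear functions. We give a simpler proof of the same deterministic bound. After one sort, our algorithm performs a two-pointer scan for each vertex and a convex hull scan for each edge. It needs neither prune-and-search nor median selection. We also include short proofs of Gassner's two companion theorems on general graphs.

**Keywords:** location problem, vertex center, downgrading, upgrading, tree, convex hull.

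## 1 Introduction

A 1-center of a network is a vertex whose largest weighted distance to a customer is as small as possible. Suppose that the weights may be changed, at a cost, before the center is chosen. A planner will lower them to improve the outcome, and an adversary will raise them to spoil it. These are the upgrading and downgrading problems introduced by Gassner [5]. The subject of this paper is her main theorem, that downgrading on a tree takes quadratic time.

### 1.1 Related problems

For fixed weights, Kariv and Hakimi [9] located the 1-center of a tree in $\mathcal{O}(n\log n)$ time, and Megiddo [11] obtained linear time by prune-and-search. Later work on modifying location problems includes Sepasian [12] on the 1-center of a tree with variable edge lengths, Anton-Sanchez, Landete and Saldanha-da-Gama [2] on upgrading $p$-centers, and Baldomero-Naranjo, Kalcsics and Rodríguez-Chía [3] on downgrading in covering problems.

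The only earlier proof of the tree theorem that we know is that of [5]. It begins with a min-max formula which yields one subproblem per edge. Each subproblem is parametrized by the division of the budget between the two sides of the edge. A case analysis turns it into the minimization of an upper envelope. This is solved by an extension of Megiddo's method, which alternates between pruning breakpoints and pruning functions, with a median computation for each.

We keep Gassner's min-max formula, which we prove by a standard pigeonhole argument. We also keep her observations that only two weights need to change and that the bounds may be truncated to the budget. Our two scans are of familiar types. The first resembles saddleback search (see Gries [7]). The second is the convex hull scan of Graham [6] and Andrew [1], used to find what Kirkpatrick and Seidel [10] call a bridge. Our contribution is the reduction to these scans.

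### 1.2 Organization and contribution of this paper

Let $G=(V,E)$ be a connected graph with positive edge lengths and shortest path distances $d$. Each vertex $v$ has a weight $w_v\ge0$, a unit cost $c_v\ge0$ and a bound $u_v\ge0$, and there is a budget $B\ge0$. Put

$$z(w)=\min_{x\in V}\max_{v\in V}w_vd(v,x),\qquad 
\Delta=\Big\{\delta\in\mathbb{R}^V:\ 0\le\delta\le u,\ \sum_{v\in V}c_v\delta_v\le B\Big\}.$$

*Upgrading* asks for $\delta\in\Delta$ minimizing $z(w-\delta)$. *Downgrading* asks for $\delta\in\Delta$ maximizing $z(w+\delta)$.

The main result, Theorem 4.4, is proved in Sections 2, 4.2 and 5. The idea is to deal with the bounds before fixing an edge. If one of the two modified vertices is at its bound, the budget left for the other does not depend on the edge, and one scan handles all edges together. Once the best solution of this kind is known, we discard at each edge the vertices that cannot beat it. The bounds of the remaining vertices can then be ignored, and the best pair is read off a convex hull.

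Sections 3 and 4.1 treat upgrading and $\mathcal{NP}$-hardness on general graphs. They condense the arguments of [5] and are not used for the main result.

### 1.3 Notation

We write $n=|V|$ and assume $n\ge2$. As in [5], arithmetic operations and comparisons take unit time.

The *sides* of an edge $e$ of a tree are the two components left by deleting $e$. We denote by $D_e(v)>0$ the distance from $v$ to the farther endpoint of $e$. A *triple* $(s,e,t)$ consists of an edge $e$ and vertices $s,t$ on opposite sides of it.

## 2 The 1-center problem on a tree

The following formula is Theorem 2.5 of [5].

**Lemma 2.1.** *On a tree with nonnegative weights,*

$$z(w)=\max_{(s,e,t)}\min\{w_sD_e(s),\,w_tD_e(t)\}.$$

*Proof.* Take a triple $(s,e,t)$ and any vertex $x$. For one $v\in\{s,t\}$ the path from $v$ to $x$ traverses $e$, so $d(v,x)\ge D_e(v)$. This proves "$\ge$".

Conversely, let every vertex $x$ choose a vertex $v_x\ne x$ with $w_{v_x}d(v_x,x)\ge z(w)$ and mark the first edge of the path from $x$ to $v_x$. There are $n$ vertices and $n-1$ edges, so some edge $e=\{i,j\}$ is marked by both endpoints. Then $(v_i,e,v_j)$ is a triple with $D_e(v_i)=d(v_i,i)$ and $D_e(v_j)=d(v_j,j)$. This proves "$\le$". □

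## 3 Upgrading the 1-center

Fix a location $x$ in a general graph. The cheapest way to bring all weighted distances to $x$ down to at most $L\ge0$ is to take $\delta_x=0$ and $\delta_v=\max\{0,w_v-L/d(v,x)\}$ for $v\ne x$. Its cost $\varphi(L)$ is continuous, nonincreasing and piecewise linear, with breakpoints $w_vd(v,x)$. It respects the bounds exactly when $L\ge\max_v(w_v-u_v)d(v,x)$. Hence the best value for $x$ is the larger of this maximum and $\rho=\min\{L\ge0:\varphi(L)\le B\}$.

If $\varphi(0)\le B$, then $\rho=0$. Otherwise maintain an interval $[a,b]$ with $\varphi(a)>B\ge\varphi(b)$, initially from $0$ to the largest breakpoint. The terms $c_v\delta_v$ with no breakpoint in $(a,b)$ are affine on $[a,b]$, and we store only their sum. If $k$ other terms remain, find the median of their breakpoints, which takes $\mathcal{O}(k)$ time [4]. Evaluate $\varphi$ there and move $a$ or $b$ to that point. At most $k/2$ terms then remain. After $\mathcal{O}(n)$ work in total, $\varphi$ is affine on $[a,b]$, and we solve $\varphi(\rho)=B$. Trying every $x$ gives Theorem 3.2 of [5]:

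**Theorem 3.1.** *Given the distance matrix, an optimal upgrading can be found in $\mathcal{O}(n^2)$ time.*

## 4 Downgrading the 1-center

### 4.1 NP-hardness on general graphs

A vertex set $S$ *totally dominates* a simple graph $H$ if every vertex has a neighbor in $S$. Deciding whether there is such a set with $|S|\le K$ is $\mathcal{NP}$-complete (see [8]). Adding an isolated edge to $H$ and $2$ to $K$ gives an equivalent instance, so we may assume that $H$ is disconnected.

Let $G$ be the complement of $H$ with unit lengths, and put $w_v=c_v=u_v=1$ and $B=K$. Vertices adjacent in $H$ have distance exactly $2$ in $G$, by way of another component of $H$. All other distances are at most $1$. For $\delta\in\Delta$, therefore, $(1+\delta_v)d(v,x)\ge4$ holds exactly when $\delta_v=1$ and $v$ is adjacent to $x$ in $H$. Thus $z(w+\delta)\ge4$ if and only if $\{v:\delta_v=1\}$ totally dominates $H$. The budget allows precisely the sets of size at most $K$. This gives Theorem 4.1 of [5]:

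**Theorem 4.1.** *On general graphs, downgrading is strongly $\mathcal{NP}$-hard, even if all lengths, weights, costs and bounds equal $1$.*

### 4.2 A quadratic algorithm for trees

Let $G$ be a tree and let $z^*=\max_{\delta\in\Delta}z(w+\delta)$. Since $z$ is nondecreasing, a vertex of cost zero may be raised to its bound at once and then given $u_v=0$ and $c_v=1$. Replacing each $u_v$ by $\min\{u_v,B/c_v\}$ leaves $\Delta$ unchanged. If now $B=0$, only $\delta=0$ is feasible. We may therefore assume

$$B>0,\qquad c_v>0,\qquad c_vu_v\le B\quad\text{for all }v\in V.$$

Write $W_v=w_v+u_v$. For a triple $(s,e,t)$ define

$$R(s,e,t)=\frac{B+c_sw_s+c_tw_t}{c_s/D_e(s)+c_t/D_e(t)},\qquad
F(s,e,t)=\min\{W_sD_e(s),\,W_tD_e(t),\,R(s,e,t)\}.$$

**Lemma 4.2.** *Let $(s,e,t)$ be a triple. Some $\delta\in\Delta$ satisfies $(w_v+\delta_v)D_e(v)\ge L$ for both $v\in\{s,t\}$ if and only if $L\le F(s,e,t)$. In that case one may take*

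$$\delta_v=\max\{0,\,L/D_e(v)-w_v\}\ \text{ for }v\in\{s,t\},\qquad \delta_v=0\ \text{ otherwise.}\tag{1}$$

*Proof.* Put $\xi_v=L/D_e(v)-w_v$. The requirement is $\delta_s\ge\xi_s$ and $\delta_t\ge\xi_t$, while $L\le F(s,e,t)$ says that

$$\xi_s\le u_s,\qquad \xi_t\le u_t,\qquad c_s\xi_s+c_t\xi_t\le B.$$

These conditions are clearly necessary. If they hold, then (1) respects the bounds. If $\xi_s$ and $\xi_t$ are both positive, it respects the budget by the third condition. Otherwise it raises at most one vertex $v$, at a cost of at most $c_vu_v\le B$. □

By Lemmas 2.1 and 4.2,

$$z^*=\max_{(s,e,t)}F(s,e,t),\tag{2}$$

and (1), applied to a maximizing triple with $L=z^*$, is an optimal modification.

Suppose that $s$ is raised to its bound. The largest weight that the remaining budget can give to another vertex $t$ is

$$y^s_t=w_t+\min\{u_t,\,(B-c_su_s)/c_t\}.$$

Define

$$M=\max_{(s,e,t)}\min\{W_sD_e(s),\,y^s_tD_e(t)\},\qquad V_e=\{v\in V: W_vD_e(v)>M\}.\tag{3}$$

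**Lemma 4.3.** *The optimum $z^*$ is the largest of $M$ and the numbers $R(s,e,t)$ for triples with $s,t\in V_e$. A triple that yields this largest number maximizes $F$.*

*Proof.* A triple attaining $M$ in (3) has $F\ge M$ by Lemma 4.2. A triple with $s\notin V_e$ or $t\notin V_e$ has $F\le M$ by definition. In view of (2), it suffices to show that $F=R$ for triples with $s,t\in V_e$.

Suppose not. By symmetry we may assume $F(s,e,t)=W_sD_e(s)$. With this value as $L$, the feasible modification (1) has $\delta_s=u_s$, and hence $w_t+\delta_t\le y^s_t$. So $y^s_tD_e(t)\ge L$, and (3) gives $M\ge W_sD_e(s)$. This contradicts $s\in V_e$. □

We arrive at the following algorithm.

1. For each vertex $s$, maximize $\min\{W_sD_e(s),y^s_tD_e(t)\}$ over the triples beginning with $s$. The largest result is $M$.
2. Sort the vertices by $c_vw_v$. For each edge $e$ such that $V_e$ meets both sides, maximize $R(s,e,t)$ over the triples with $s,t\in V_e$.
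3. Take the largest value $L$ found in Steps 1 and 2, together with its triple, and return (1).

Section 5 carries out Step 1 in $\mathcal{O}(n)$ time per vertex and, after the single sort, Step 2 in $\mathcal{O}(n)$ time per edge. Only the best triple so far needs to be retained. This proves the main result, Theorem 4.4 of [5]:

**Theorem 4.4.** *On a tree with positive edge lengths and nonnegative weights, costs, bounds and budget, an optimal downgrading of the vertex 1-center can be found deterministically in $\mathcal{O}(n^2)$ time and $\mathcal{O}(n)$ space.*

## 5 The two scans

### 5.1 The scan for a fixed vertex

Root the tree at $s$ and number the other vertices $1,\dots,n-1$ in depth-first preorder. Let $p(j)$ be the parent of $j$. The subtree rooted at $j$ is an interval $\{j,\dots,r(j)\}$. One traversal computes $p$, $r$ and all distances from $s$.

Call $(j,t)$ *admissible* if $j\le t\le r(j)$. Admissible pairs correspond to the triples $(s,e,t)$ through $e=\{p(j),j\}$. The value to be maximized is $\min\{a(j),b(j,t)\}$, where

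$$a(j)=W_s\,d(s,j),\qquad b(j,t)=y^s_t\,\big(d(s,t)-d(s,p(j))\big).$$

Start with $j=t=1$ and repeat the following step until $j=n$ or $t=n$.

- If $t<j$, increase $t$ by one.
- Else if $t>r(j)$, increase $j$ by one.
- Else record $(j,t)$ and its value. Increase $j$ by one if $a(j)\le b(j,t)$, and increase $t$ by one otherwise.

There are fewer than $2n$ steps, each taking constant time. We claim that the best recorded pair is optimal.

Regard the admissible pairs $(j',t')$ with $j'\ge j$ and $t'\ge t$ as the remaining candidates. Initially all admissible pairs are candidates, and at the end none is. The first two cases lose no candidate. In the third case, no lost candidate is better than the recorded pair:

- If $j$ is increased, the recorded value is $a(j)$, which bounds the value of every pair $(j,t')$.
- If $t$ is increased, the recorded value is $b(j,t)$. A lost pair $(j',t)$ satisfies $j\le j'\le t\le r(j)$, so $j'$ lies in the subtree of $j$. Hence $d(s,p(j'))\ge d(s,p(j))$ and $b(j',t)\le b(j,t)$.

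This proves the claim.

### 5.2 The scan for a fixed edge

One traversal computes $D_e$, the set $V_e$, and signs $\sigma_v$ equal to $-1$ on one side of $e$ and $+1$ on the other. Assume that $V_e$ meets both sides. Put $q_v=c_vw_v+B/2>0$ and associate with each $v\in V_e$ the point

$$P_v=\frac1{q_v}\Big(\sigma_v,\ \frac{c_v}{D_e(v)}\Big)\in\mathbb{R}^2 .$$

For $s,t\in V_e$ on opposite sides of $e$, the segment $P_sP_t$ crosses the vertical axis at

$$\frac{q_sP_s+q_tP_t}{q_s+q_t}=\Big(0,\ \frac1{R(s,e,t)}\Big).$$

Since $R>0$, maximizing $R$ means finding the lowest crossing. All these segments lie in the convex hull of the points, and no $P_v$ lies on the axis. The edge of the lower hull that crosses the axis therefore gives an optimal pair $s,t$.

The order of the $q_v$ is that of the $c_vw_v$, which does not depend on $e$ and has already been computed. We can thus list the points from left to right in $\mathcal{O}(n)$ time: first those with $\sigma_v=-1$ by increasing $q_v$, then those with $\sigma_v=+1$ by decreasing $q_v$. Among points with equal abscissa, keep only a lowest one.

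The lower hull of such a list is found by the usual stack scan [1, 6]. Push the points in order. Before each push, pop the top point as long as it has a predecessor and lies on or above the segment from that predecessor to the new point. After each push the stack holds the lower hull of the points read so far. Each point is pushed once and popped at most once, so the scan takes $\mathcal{O}(n)$ time. One more pass finds the hull edge that crosses the axis. This completes the proof of Theorem 4.4.

## 6 Conclusion

Downgrading on a tree splits into two elementary tasks. Solutions with a vertex at its bound are found by fixing that vertex, and the others by fixing an edge. With this split, the quadratic bound follows from tree traversals, one sort and a stack. The general envelope algorithm of [5, Section 5] is not needed, and we have not reproved it. We leave open whether a subquadratic running time is possible.
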